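\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\NV}{\mathit{NV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Constrained Delaunay Triangulations and Bounded Voronoi Diagrams
in $O(1)$ Deterministic Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study triangulation with prescribed edges on the congested clique.
The input is a planar straight-line graph, spread evenly over $n$ nodes,
whose $n^2$ vertices are in general position and have $O(\log n)$-bit
integer coordinates. For inputs without edges, Jansson, Levcopoulos,
Lingas, and Polishchuk construct some triangulation in $O(\log^2 n)$
rounds. We show that $O(1)$ deterministic rounds suffice, for any set of
non-crossing prescribed edges, to construct the constrained Delaunay
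triangulation. The same holds for the bounded Voronoi diagram, in which
the edges act as opaque obstacles. Both algorithms also work with much
smaller nodes. For every fixed $0<\delta<1$, they process $N$ vertices in
$O(1)$ rounds of massively parallel computation, with $O(N^\delta)$ words
per node and $O(N)$ words in total.
\end{abstract}

\section{Introduction}

In the \emph{congested clique} of Lotker \emph{et al.}~\cite{LPPP}, $n$
nodes work in synchronous rounds. Every ordered pair of nodes has a link
that carries $O(\log n)$ bits per round, and only the rounds are counted.
Lenzen~\cite{L} proved that $n^2$ short items, $n$ per node, can be routed
and sorted deterministically in $O(1)$ rounds. At this input size, a
constant-round algorithm can afford only a constant number of messages per
item.

Jansson, Levcopoulos, Lingas, and Polishchuk~\cite{JLLP} considered sets
of $n^2$ points in the plane in this model. They construct the convex hull
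in $O(\log n)$ rounds and a triangulation in $O(\log^2 n)$ rounds. For
uniformly random points in a square, they construct the Voronoi diagram
within the square in $O(1)$ rounds with high probability. They ask about
Voronoi diagrams of arbitrary point sets and about triangulations of
simple polygons. A later paper~\cite{JLL} gives a deterministic
$O(\log n)$-round algorithm for the Voronoi diagram under a smoothness
assumption.

More is known in the closely related coarse-grained and bulk-synchronous
models, where $N$ items are held by $p$ processors. There, $O(1)$ rounds
suffice for the convex hull and for some triangulation of a point
set~\cite{DFRU}. They also suffice for some triangulation of a polygon, if
$N/p\ge p$ and each processor has $O((N/p)\log p)$ memory~\cite{CDR}. The
Voronoi diagram of points can be built in $O(1)$ rounds with
randomization, as shown by Dehne \emph{et al.}~\cite{DDDFK} for large
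$N/p$ and by Goodrich~\cite{G97} for $N/p=N^{\Omega(1)}$. It can be built
deterministically in $O(\log p)$ rounds when $N/p\ge p$~\cite{DFR}.

We treat a problem that contains all of these. Let $G=(V,E)$ be a planar
straight-line graph. Two points \emph{see} each other if the open segment
between them meets no vertex or edge of $G$. The \emph{constrained
Delaunay triangulation} of $G$ is the triangulation of $V$ that includes
$E$ and in which no interior point of a triangle sees a vertex inside the
circumcircle of that triangle~\cite{Chew,LL}. The \emph{bounded Voronoi
diagram} of $G$ assigns every point off $G$ to the nearest vertex that it
sees~\cite{Lin,S}. For $E=\emptyset$ these are the ordinary Delaunay
triangulation and Voronoi diagram. Chin, Lee, and Wang~\cite{CLW}
construct the constrained structures on a CREW PRAM in $O(\log N)$ time
with $O(N^{1+\alpha})$ processors, for any fixed $\alpha>0$. We know of no
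earlier constant-round algorithm for them with linear communication, even
a randomized one. The sampling methods used for points do not apply
directly, because deleting an edge lets vertices compete for regions from
which they were hidden.

Our main result (Theorem~\ref{thm:cdt}) is that the constrained Delaunay
triangulation of a graph $G$ on $n^2$ vertices can be constructed
deterministically in $O(1)$ rounds on the congested $n$-clique. Compared
with the triangulation theorem of~\cite{JLLP}, the number of rounds drops
from $O(\log^2 n)$ to a constant, arbitrary non-crossing edges may be
prescribed, and the output is constrained Delaunay. On the way we obtain
the same bound for the bounded Voronoi diagram (Theorem~\ref{thm:vor}).
The two problems raised in~\cite{JLLP} are special cases. Both theorems
also hold in the massively parallel computation (MPC) model with
$O(N^\delta)$ words per node and linear total memory, for any fixed
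$0<\delta<1$. In that setting, the earlier constant-round algorithms known
to us are randomized even for the Voronoi diagram of points.

The main tool is a way of splitting a family of disjoint convex cells into
small groups without knowing the cells (Section~\ref{sec:split}). It
combines the sampling argument of Clarkson and Shor~\cite{CS} with a
separator of a subdivision built from a sample. Holm and
T\v{e}tek~\cite{HT} and Chang and Zheng~\cite{CZ} use separators of this
kind for plane graphs that are given as input. Here the subdivision to be
separated is the unknown output, and we need no bound on the complexity of
the diagram of a sample.

As in~\cite{JLLP}, \emph{nodes} are processors and \emph{vertices} are
input points. Throughout, the vertices have integer coordinates of
logarithmic length and are in \emph{general position}: no three are
collinear and no four are cocircular.

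\section{Preliminaries}\label{sec:prelim}

Fix $0<\delta<1$. Let $N=|V|$ and $s=\lceil N^\delta\rceil$; we may assume
that $N$ is large. A \emph{word} has $O(\log N)$ bits. In the MPC model
there are $O(N/s)$ nodes. Each stores $O(s)$ words and may send and
receive $O(s)$ words in a round. Unless stated otherwise, ``in $O(1)$
rounds'' refers to a deterministic algorithm in this model whose local
computations take polynomial time. Constants may depend on $\delta$ and on
the constant in the length of the coordinates.

\begin{fact}[\cite{L}]\label{fact:route}
On the congested $n$-clique, any set of $O(\log n)$-bit messages in which
every node is the source of at most $n$ and the destination of at most $n$
can be delivered deterministically in $O(1)$ rounds.
\end{fact}

The $n$-clique can simulate a clique on $O(n)$ nodes with constant
slowdown. So for $N=n^2$ and $\delta=1/2$, an MPC round costs $O(1)$
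rounds on the congested $n$-clique, and it suffices to work in the MPC
model.

\begin{fact}[\cite{G99}]\label{fact:sort}
A set of $O(N)$ items of $O(1)$ words each can be sorted by comparisons in
$O(1)$ rounds.
\end{fact}

Prefix sums, and broadcasting or adding vectors of at most $\sqrt s$
words, take $O(1)$ rounds along a tree of degree $\sqrt s$. Together with
sorting, they let us group items, look up records, and balance loads. They
also let us run independent instances of total size $O(N)$ in parallel: an
instance of size $m>s$ gets $O(m/s)$ nodes of its own, and smaller
instances are packed whole into nodes.

Put $r=\lceil N^\gamma\rceil$ and $\eps=r^{-30}$. The exponents in all
bounds written $r^{O(1)}$ will be absolute constants. We choose $\gamma>0$
so small that all these bounds are at most $\sqrt s$. A point, a line, or
a convex polygon with $O(1)$ sides is \emph{short} if it is described by
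$O(1)$ words. Once the constant is fixed, there are $N^{O(1)}$ short
objects, and a node can enumerate them.

Let $X$ be a weighted set with a family of subsets called \emph{ranges}. A
multiset $A$ of elements of $X$ is an \emph{$\alpha$-approximation} if,
for every range, the fraction of $A$ in the range and the fraction of the
weight of $X$ in the range differ by at most $\alpha$. Hoeffding's
inequality and the method of conditional probabilities give the following.

\begin{fact}[see~\cite{Cha,M}]\label{fact:approx}
For $M$ ranges, an $\alpha$-approximation of size $O(\alpha^{-2}\log M)$
can be found deterministically in time polynomial in $|X|$, $M$, and
$1/\alpha$.
\end{fact}

The method only evaluates sums over the ranges, so the ranges can be
enumerated instead of stored. The next lemma is the usual merge-and-reduce
scheme~\cite{M}.

\begin{lemma}\label{lem:approx}
Let $X$ be a set of at least $r^{61}$ and at most $O(N)$ items. Consider
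ranges that are named by $O(1)$ words, such that every node can test
membership in time $r^{O(1)}$. An $\eps$-approximation of $X$ of size at
most $r^{61}$ can be computed in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Cut $X$ into blocks of at most $r^{61}$ items, and make the blocks the
leaves of an $r$-ary tree of depth $d=O(1)$. At each inner position of the
tree, unite the multisets of the children, weighted by the numbers of
items that they represent. Reduce the union by Fact~\ref{fact:approx} with
$\alpha=\eps/d$. The errors add up to at most $\eps$, and the size is
$O(r^{60}\log N)$.
\qed
\end{proof}

Suppose that we are given points of the plane, each with a label and a
value. A \emph{dominance query} $(\lambda,a,b)$ asks for a point $u$ of
least value among those with label $\lambda$, $u_1>a$, and $u_2>b$.
Subscripts $1$ and $2$ denote coordinates.

\begin{lemma}\label{lem:dom}
A batch of $O(N)$ dominance queries on $O(N)$ points can be answered in
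$O(1)$ rounds.
\end{lemma}
\begin{proof}
Each label is a separate instance. Replace the coordinates of points and
queries by their ranks, putting points before queries in case of ties. An
instance of size $m\le s$ is solved locally. Otherwise, divide it into $r$
rows and into $r$ columns of at most $\lceil m/r\rceil$ items each.
Broadcast the best point in each of the $r^2$ grid boxes. This answers
every query with respect to the points outside its own row and column.
Recurse on all rows and all columns, and take the best answer. The depth
is $O(1)$, and the total size doubles at each level.
\qed
\end{proof}

We use two facts on planar graphs. The first is the Hanani--Tutte theorem.

\begin{fact}[\cite{T}]\label{fact:ht}
A graph is planar if it has a drawing in which any two edges without a
common endpoint cross an even number of times.
\end{fact}

\begin{fact}[\cite{ABFKN}]\label{fact:tw}
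A planar graph with a dominating set of size $k$ has a tree decomposition
of width $O(\sqrt k)$, and one can be found in polynomial time.
\end{fact}

Finally, the constrained Delaunay triangulation is well defined.

\begin{fact}[\cite{CDS,Chew,LL}]\label{fact:cdt}
Every planar straight-line graph with at least three vertices in general
position has exactly one constrained Delaunay triangulation.
\end{fact}

\section{Separating Unknown Convex Cells in $O(1)$ Rounds}\label{sec:split}

Let $B$ be a short open axis-parallel square. A \emph{cell system} is a
set of $O(N)$ \emph{keys} of $O(1)$ words each, with rules that compute
the following short objects in time polynomial in $\log N$:
\begin{itemize}
\item from a key $i$, an open convex polygon $\Omega_i\subseteq B$ (the
\emph{container}) and a point $a_i$ (the \emph{anchor});
\item from keys $i$ and $j$, a \emph{forbidden set} $F_{ij}$, which is the
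closure of a possibly empty open convex polygon, with $F_{ii}=\emptyset$.
\end{itemize}
In addition, every key $i$ has an open convex \emph{cell} $P_i$, which the
nodes do not know. We require that for all distinct keys $i$ and $j$,
\begin{equation}\label{eq:system}
a_i\in P_i\subseteq\Omega_i,\qquad P_i\cap F_{ij}=\emptyset,\qquad
\Omega_i\cap\Omega_j\subseteq F_{ij}\cup F_{ji}.
\end{equation}
Thus the cells are pairwise disjoint, although the containers may overlap
heavily.

Our goal is to cover $B$ by regions that each meet few cells, and to list
for each region a small set of keys that includes these cells. We first
use a small sample to shrink every container to a star-shaped set that
still contains the cell. Few pairs of these stars intersect. A second
sample therefore contains disjoint stars that cut $B$ into faces, each met
by few stars. A separator of this subdivision is met by so few stars that
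their keys can be copied into every subproblem. Put $\beta=r^{-5}$, so
that $\eps=\beta^6$.

\par\medskip\noindent
{\bf procedure} $Split(X)$
\par\noindent
{\em Input}: A set $X$ of at least $r^{61}$ keys of a cell system.
\par\noindent
{\em Output}: At most $r+1$ pairs $(X_c,T_c)$, where $X_c\subseteq X$ and
$T_c\subseteq B$ is an open polygonal set.
\begin{enumerate}
\item Compute and broadcast an $\eps$-approximation $R$ of $X$ for the
ranges $\{j: F_{ij}\cap[a_i,x]\neq\emptyset\}$, where $i$ is any possible
key and $x$ is any short point. Define the \emph{star} of $i$ as
\[
K_i=\{x\in\Omega_i : [a_i,x]\cap F_{ij}=\emptyset
\text{ for all } j\in R\}.
\]
\item Compute and broadcast an $\eps$-approximation $A$ of $X$ for the
ranges $\{j:K_j\cap Z\ne\emptyset\}$, where $Z$ is the star of any
possible key or any short open trapezoid. Triangles count as trapezoids.
\item Choose $Q\subseteq A$ locally by Lemma~\ref{lem:net}. Cut the part
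of $B$ outside the closed stars of $Q$ into open trapezoids, using the
vertical lines through all corners of these stars. The trapezoids and the
stars of $Q$ are the \emph{faces}. Let $H$ be the graph in which two faces
are adjacent if their boundaries share a segment.
\item Every key of $X$ adds weight $1$ to the first face, in a fixed
order, that its star meets. Broadcast the total weights.
\item Choose a set $\Sigma$ of faces and a partition of the other faces
into classes by Lemma~\ref{lem:sep}. A key whose star meets a face of
$\Sigma$ is a \emph{boundary key}.
\item For each class $c$, let $X_c$ consist of the keys of $X$ whose stars
meet a face of $c\cup\Sigma$. Let $T_c$ be the interior of the union of
the closures of these faces.
\end{enumerate}

The set $K_i$ is open and star-shaped about $a_i$. It contains $P_i$,
by~\eqref{eq:system} and the convexity of $P_i$. Its boundary lies on
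$O(|R|)$ short lines, namely the lines of the sides of $\Omega_i$ and of
the sets $F_{ij}$, and the lines from $a_i$ to corners of the sets
$F_{ij}$. In particular, the trapezoids in Step~3 are short.

\begin{lemma}\label{lem:pairs}
At most $24\eps|X|^2$ unordered pairs of distinct keys of $X$ have
intersecting stars.
\end{lemma}
\begin{proof}
Let $m$ be the number of such pairs. For each pair $\{i,j\}$, the open set
$K_i\cap K_j$ contains a bounded face of an arrangement of short lines. So
it contains a short point $x_{ij}$, the centroid of three corners of that
face. Say that a key $k\in X\setminus\{i,j\}$ \emph{kills} the pair if
$F_{ik}$ meets $[a_i,x_{ij}]$ or $F_{jk}$ meets $[a_j,x_{ij}]$. These two
conditions define ranges of Step~1 that contain no element of $R$. Hence
at most $2\eps|X|$ keys kill the pair.

For the analysis, select each key independently with probability
$p=1/(4\eps|X|)$. Keep a pair if both its keys are selected and none of
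its killers is. This has probability at least $p^2/2$. Draw a kept pair
$\{i,j\}$ as the path $a_i\,x_{ij}\,a_j$.

We claim that the paths of kept pairs $\{i,j\}$ and $\{k,l\}$ with four
distinct keys are disjoint. Otherwise, up to renaming, some point $y$ lies
on both $[a_i,x_{ij}]$ and $[a_k,x_{kl}]$. Then
$y\in\Omega_i\cap\Omega_k\subseteq F_{ik}\cup F_{ki}$. So $k$ kills
$\{i,j\}$ or $i$ kills $\{k,l\}$, a contradiction.

A small perturbation puts the drawing in general position and keeps
disjoint paths disjoint. By Fact~\ref{fact:ht}, the kept pairs form a
planar graph on the selected keys. Taking expectations in Euler's bound
gives $mp^2/2\le 3p|X|$, that is, $m\le 24\eps|X|^2$.
\qed
\end{proof}

\begin{lemma}\label{lem:net}
From $R$ and $A$, a node can compute a set $Q\subseteq A$ of
$O(\beta^{-1}\log N)$ keys with pairwise disjoint stars, such that every
face in Step~3 meets the stars of at most $2\beta|X|$ keys of $X$.
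\end{lemma}
\begin{proof}
Members of $A$ are counted with multiplicity. By Lemma~\ref{lem:pairs},
the fraction of ordered pairs in $X\times X$ with intersecting stars is at
most $48\eps+1/|X|\le49\eps$. Replacing $X$ by $A$ in one coordinate and
then in the other changes this fraction by at most $2\eps$. Call a member
of $A$ \emph{heavy} if its star meets the stars of more than $\beta^3|A|$
members. Since $\eps=\beta^6$, at most $51\beta^3|A|$ members are heavy.

Call a short open trapezoid \emph{crowded} if it meets the stars of at
least $\beta|A|$ members. We build $Q$ greedily until every crowded
trapezoid meets a star of $Q$. A member is \emph{available} if it is not
heavy and its star is disjoint from the stars already chosen. As long as
$|Q|=O(\beta^{-1}\log N)$, the number of unavailable members is at most
\[
(51+|Q|)\beta^3|A|\le\beta|A|/2 .
\]
So every crowded trapezoid meets the stars of at least $\beta|A|/2$
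available members. By averaging, the star of some available member meets
at least a $\beta/2$ fraction of the crowded trapezoids not yet met. Add
this member to $Q$. There are $N^{O(1)}$ short trapezoids, so the process
ends after $O(\beta^{-1}\log N)$ steps.

A trapezoidal face meets no star of $Q$, so it is not crowded. Every other
face is the star of a member that is not heavy. Thus each face meets the
stars of at most $\beta|A|$ members of $A$, and hence those of at most
$(\beta+\eps)|X|$ keys of $X$.
\qed
\end{proof}

\begin{lemma}\label{lem:sep}
A node can compute $\Sigma$ and a partition of the other faces into at
most $r+1$ classes such that no edge of $H$ joins different classes, each
class has weight at most $2|X|/r$, and there are at most $|X|/r$ boundary
keys.
\end{lemma}
\begin{proof}
The faces are disjoint connected open polygonal sets. So $H$ is planar,
and it stays planar when the exterior of $B$ is added as one more face.
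The bottom side of each trapezoid borders a star of $Q$ or the exterior.
The enlarged graph therefore has a dominating set of size $|Q|+1$. By
Fact~\ref{fact:tw}, we obtain a tree decomposition of $H$ of width
$O(\sqrt{\beta^{-1}\log N})$.

Root the decomposition and scan it from the leaves upwards. Whenever the
faces that occur in the current subtree and have not been discarded weigh
more than $|X|/r$, add the current bag to $\Sigma$ and discard these
faces. This happens at most $r$ times, and every component of $H-\Sigma$
then weighs at most $|X|/r$. Fill the classes with whole components,
closing a class once its weight reaches $|X|/r$. (If there are no
components, use one empty class.) By Lemma~\ref{lem:net}, the number of
boundary keys is at most
\[
2\beta|X|\,|\Sigma|=O\bigl(r\sqrt{\beta\log N}\bigr)|X|
=O\bigl(r^{-3/2}\sqrt{\log N}\bigr)|X|,
\]
which is at most $|X|/r$ for large $N$.
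\qed
\end{proof}

\begin{lemma}\label{lem:split}
The procedure $Split(X)$ takes $O(1)$ rounds. The sets $T_c$ cover all but
finitely many points of $B$, and $X_c$ contains every $i\in X$ with
$P_i\cap T_c\neq\emptyset$. Moreover, $|X_c|\le3|X|/r$ and
$\sum_c|X_c|\le3|X|$.
\end{lemma}
\begin{proof}
Apart from finitely many corners, every point of $B$ has a neighborhood
covered by the closures of at most two faces, which are adjacent if there
are two. Such faces belong to a common set $c\cup\Sigma$. This proves the
covering claim. If $P_i$ meets $T_c$, then the open set $K_i$ meets a face
of $c\cup\Sigma$, so $i\in X_c$.

A star stays connected when finitely many points are removed. Hence the
faces that it meets induce a connected subgraph of $H$. A key that is not
a boundary key thus belongs to exactly one $X_c$, and it contributes to
the weight of that class. Lemma~\ref{lem:sep} gives $|X_c|\le3|X|/r$ and
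$\sum_c|X_c|\le|X|+(r+1)|X|/r\le3|X|$.

Steps~1 and~2 use Lemma~\ref{lem:approx}. The samples, the faces, and the
weights take $r^{O(1)}$ words, so every node can obtain them and classify
its own keys. In Step~6, we first spread the boundary keys evenly over the
nodes and then make at most $r+1$ copies of each. The load remains $O(s)$.
Sorting then forms the sets $X_c$.
\qed
\end{proof}

We now apply $Split$ recursively. Let $b\ge61$ be an absolute constant
such that each set $T_c$ is described by at most $r^{b-1}$ words. Start
with the pair formed by the set of all keys and $B$. Replace each pair
$(X,T)$ with $|X|>r^b$ by the pairs $(X_c,T\cap T_c)$ obtained from
$Split(X)$. By Lemma~\ref{lem:split}, the current regions always cover all
but finitely many points of $B$, and each $X$ contains all keys whose
cells meet its region.

The sizes fall by a factor of at least $r/3$ per level, so there are
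$O(1)$ levels. The total number of keys at most triples per level, so it
stays $O(N)$. There are $O(N/r^b)$ calls, and each creates at most $r+1$
regions. A region is stored as a list of $O(1)$ sets to be intersected, so
all regions take $O(N)$ words together. We have proved the following.

\begin{theorem}\label{thm:cover}
For every cell system, one can compute in $O(1)$ rounds a family of pairs
$(X,T)$ of total size $O(N)$, each held by one node in $r^{O(1)}$ words,
with the following properties. The sets $T$ are open and polygonal, and
they cover all but finitely many points of $B$. Each $X$ is a set of keys
that contains every key whose cell meets $T$.
\end{theorem}

In particular, if the boundaries of two cells share a segment, then their
keys occur together in some $X$.

\section{Bounded Voronoi Diagram in $O(1)$ Rounds on Congested Clique}
\label{sec:vor}

We cut each Voronoi region into convex cells by rays from its vertex. For
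each cell we find a container with $O(1)$ sides, all of whose points see
that vertex. Where two containers overlap, the nearer vertex excludes the
farther one, whatever the other edges are. This gives a cell system, and
Theorem~\ref{thm:cover} reduces the problem to local computations.

The eight directions at multiples of $45^\circ$ are the \emph{compass
directions}. We first apply the similarity
$(x_1,x_2)\mapsto(Lx_1-x_2,\,x_1+Lx_2)$, where the integer $L=N^{O(1)}$
exceeds twice every difference of coordinates. Afterwards, no line in a
compass direction contains two vertices. The similarity is undone at the
end. A line is \emph{special} if it passes through two vertices, is the
bisector of two vertices, or passes through a vertex in a compass
direction. Let $B$ be a short open square that contains all intersection
points of special lines, each at distance at least $1$ from its boundary.

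\subsection{Visibility and Convex Cells}

A set is \emph{free} if it meets no vertex or edge of $G$. Let $D$ be an
open convex set. A \emph{chord} of $D$ is an edge of $G$ that meets $D$
and has no endpoint in $D$. A \emph{room} of $D$ is a connected component
$U$ of $D\setminus G$ such that $\cl U\cap D$ contains no vertex. A
\emph{viewpoint} of $D$ is a point of $\cl D$ that has a neighborhood
whose intersection with $D$ is free.

\begin{lemma}\label{lem:room}
\begin{enumerate}
\item[(a)] If a viewpoint $x$ of $D$ sees no vertex in $D$, then the
points of $D\setminus G$ that $x$ sees form a room of $D$.
\item[(b)] Let $U$ be a room of $D$. Every edge $e$ that meets
$\cl U\cap D$ is a chord with $e\cap D\subseteq\cl U$; we say that $e$
\emph{bounds} $U$. The room is the intersection of $D$ with one open
half-plane for each bounding chord. In particular, it is convex.
\item[(c)] If $x$ lies in a room $U$ of $D$, then $\cl U$ is the set of
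points of $\cl D$ that $x$ sees.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $U$ of these points is open. It is connected, since it is
star-shaped from $x$ and contains all points of $D$ near $x$. Let
$y\in\cl U\cap D$, and suppose that $x$ does not see $y$. The first point
of $G$ on the open segment $xy$ lies in $D$ and is seen from $x$, so it is
not a vertex. Hence an edge crosses $xy$ transversally there. This edge
hides a neighborhood of $y$ from $x$, contradicting $y\in\cl U$. So $x$
sees $y$. It follows that $y$ is not a vertex and that $U$ is closed in
$D\setminus G$.

(b) Near a point of $e\cap\cl U\cap D$, the graph coincides with $e$, and
$U$ contains a half-disk on one side of $e$. So $e\cap\cl U\cap D$ is both
open and closed in the segment $e\cap D$, and equals it. In particular,
$e$ has no endpoint in $D$, and $U$ lies on one side of $e$. The
intersection of $D$ with the resulting half-planes is connected, contains
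$U$, and contains no boundary point of $U$. Hence it equals $U$.

(c) By convexity, $x$ sees all of $\cl U$. Conversely, if $x$ sees
$y\in\cl D$, then $[x,y)$ is a free connected subset of $D$ and so lies
in $U$.
\qed
\end{proof}

Every point $x\notin G$ sees a vertex, since otherwise the whole plane,
which has no chords, would be a room. Let $\NV(x)$ be the set of nearest
vertices among those that $x$ sees. Let $D_x$ be the open disk centered at
$x$ with $\NV(x)$ on its boundary, and let $U_x$ be the room of $D_x$ that
contains $x$. The vertices in $\cl{U_x}$ are exactly those of $\NV(x)$. By
Lemma~\ref{lem:room}(c), a point $y$ near $x$ sees these vertices and no
other vertex of $\cl{D_x}$. Consequently,
\begin{equation}\label{eq:local}
\text{for $y$ near $x$, $\NV(y)$ consists of the members of $\NV(x)$
nearest to $y$.}
\end{equation}

The eight compass rays from a vertex $v$ and the rays along its incident
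edges divide the plane into open cones. These are the \emph{sectors} with
\emph{apex} $v$. There are $8N+2|E|=O(N)$ sectors in all. The \emph{cell}
of a sector $C$ with apex $v$ is
\[
P_C=\{x\in C\setminus G:\NV(x)=\{v\}\}.
\]
The cells are disjoint, and they are open by~\eqref{eq:local}. They cover
all points that lie on no special line, so their boundaries lie on special
lines.

\begin{lemma}\label{lem:convex}
Every cell $P_C$ is convex.
\end{lemma}
\begin{proof}
Place $v$ at the origin. Let $x,x'\in P_C$ and $y\in[x,x']$. The angle of
$C$ is at most $45^\circ$. So the part of $C$ close to $v$ is a free
connected subset of $D_x\cap D_{x'}$. It meets the segments $vx$ and
$vx'$, and therefore lies in $U_x\cap U_{x'}$.

We first show that the closed triangle $vxx'$ meets $G$ only in $v$. The
sides $(v,x]$ and $(v,x']$ are free, so we may assume that the triangle is
not degenerate. If the claim fails, take the smallest copy of the
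triangle, scaled about $v$, that meets $G$ outside $v$. It does so only in
the relative interior of the side opposite $v$. No edge crosses that side
or contains its ends, so the side contains a vertex $w$. Write
$w=\alpha x+\alpha'x'$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$.
Then
\[
|w|^2=\alpha\langle w,x\rangle+\alpha'\langle w,x'\rangle
<2\max\{\langle w,x\rangle,\langle w,x'\rangle\},
\]
so $w\in D_x\cup D_{x'}$. But $w$ is seen from interior points of the
triangle close to $v$, which lie in the rooms $U_x$ and $U_{x'}$. This
contradicts Lemma~\ref{lem:room}(c).

Now choose $a\in U_x\cap U_{x'}$ on the open segment $vy$. Let $u\neq v$
be a vertex that $a$ sees. By Lemma~\ref{lem:room}(c), $u$ lies in neither
$\cl{D_x}$ nor $\cl{D_{x'}}$. So $x$ and $x'$, and hence also $y$, are
strictly closer to $v$ than to $u$. Let $D$ be the open disk centered at
$y$ with $v$ on its boundary. We have shown that $v$ is the only vertex of
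$\cl D$ that $a$ sees. Thus $a$ lies in a room of $D$ whose closure
contains $v$ and no other vertex. The free segment $[a,y]$ lies in the
same room. Hence $\NV(y)=\{v\}$.
\qed
\end{proof}

\subsection{Computing the Containers}

We begin with ray shooting, which is a first application of
Theorem~\ref{thm:cover}.

\begin{lemma}\label{lem:ray}
In $O(1)$ rounds one can find, for every vertex and every compass
direction, the first edge hit by the open ray from the vertex in that
direction.
\end{lemma}
\begin{proof}
After a rotation, combined with scaling by $\sqrt2$ for a diagonal
direction, we may assume that the rays point upwards and that the vertices
have distinct integer abscissae. Choose a constant $\kappa\ge1$ such that
all coordinate differences and edge slopes are at most $N^\kappa$ in
absolute value, and every nonzero vertical distance between a vertex and
an edge is at least $N^{-\kappa}$. Put $\eta=N^{-3\kappa}$.

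The keys are the edges and the vertices. For an edge $e$, let
$\Omega_e=P_e$ be the open triangle with base $e$ whose third corner is
$\eta$ above the midpoint of $e$. Its centroid is the anchor. These
triangles are disjoint. Indeed, the vertical gap between two edges is at
least $N^{-\kappa}$ if they have no common endpoint, and at least
$N^{-2\kappa}d$ at horizontal distance $d$ from a common endpoint. The
height of a triangle above its base is at most $\eta$ and at most
$2\eta d$, respectively.

For a vertex $v$, let
\[
\Omega_v=\{x\in B: v_1<x_1<v_1+\eta^2,\ x_2>v_2+\eta\},\qquad
a_v=v+(\eta^2/2,\,2\eta).
\]
These columns are disjoint. Let $P_v$ be the part of $\Omega_v$ below the
first edge hit from $v$, or all of $\Omega_v$ if no edge is hit. Put
$F_{ve}=\cl{\Omega_e}$, and let all other forbidden sets be empty. Over
the abscissae of $\Omega_v$, the triangle of an edge that starts at $v$ or
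passes below $v$ stays below height $v_2+\eta$. The edges passing above
$v$ stay above $a_v$ and do not change their order. So~\eqref{eq:system}
holds.

If $e$ is the first edge hit from $v$, then $P_v$ and $P_e$ share a
boundary segment. So $v$ and $e$ occur together in a set $X$ of
Theorem~\ref{thm:cover}. Solve the problem locally in every $X$, and keep
the lowest hit for each vertex.
\qed
\end{proof}

Fix a sector $C$ with apex $v$. Using a translation and a symmetry of the
coordinate axes, assume that $v$ is the origin and that
$C\subseteq\Gamma=\{x:0<x_2<x_1\}$. If the upper bounding ray of $C$ runs
along an edge incident to $v$, call this edge $e^+$ and put $h^+=v$.
Otherwise, the ray is a compass ray; let $e^+$ be the first edge that it
hits, if any, and let $h^+$ be the point of the hit. Define $e^-$ and
$h^-$ in the same way for the lower ray.

Consider the vertices in $C$ that $v$ sees, together with the other
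endpoints of the edges that run along the bounding rays. Let $w$ be the
leftmost of these vertices. It is a neighbor of $v$ of the kind used in
cone graphs among obstacles~\cite{Cl}. Put $t=w_1$, or $t=\infty$ if there
is no such vertex, and let $\Delta=\{x\in C:x_1<t\}$. The point $v$ is a
viewpoint of $\Delta$ and sees no vertex in it. Let $U_C$ be the room of
$\Delta$ given by Lemma~\ref{lem:room}(a). Note that the bounding rays
contain no vertex with abscissa in $(0,t)$.

\begin{lemma}\label{lem:container}
The room $U_C$ is the part of $\Delta$ that lies on the same side as $v$
of each of $e^+,e^-$ that is a chord of $\Delta$. It contains $P_C$. The
rooms $U_C$ of all sectors can be computed in $O(1)$ rounds.
\end{lemma}
\begin{proof}
\emph{Shape.} Let $e$ be a chord that bounds $U_C$. The two ends of
$e\cap\Delta$ do not both have abscissa $t$. So one of them, $z$, lies on
a bounding ray and has $z_1<t$. We have $z\neq v$, since no edge incident
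to $v$ enters $C$. The ray does not run along an edge, since $z$ would be
interior to that edge. The segment $vz$ lies in the closure of the free
convex set $U_C$, so no edge crosses it. Hence either $e=e^+$ and $z=h^+$,
or $e=e^-$ and $z=h^-$. As a room lies on one side of every chord, the
first claim follows from Lemma~\ref{lem:room}(b). If $w$ exists, no chord
crosses the open segment $vw$, so $w\in\cl{U_C}$.

\emph{Containment.} A point $x\in P_C$ sees $v$, so it suffices to show
that $x_1<t$. Suppose that $x_1\ge t$. Since $0\le w_2\le t$ and $x_2>0$,
\[
|w|^2-2\langle w,x\rangle\le w_2^2-t^2-2w_2x_2<0.
\]
Thus $w\in D_x$. The set $U_C\cap D_x$ is free and convex, and it meets
the segment $vx$. So it is contained in $U_x$. Its closure contains $w$,
which is impossible because $U_x$ is a room.

\emph{Computation.} Lemma~\ref{lem:ray} provides $e^+$ and $e^-$, so it
remains to find $t$. Consider the following candidates, where they exist:
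\begin{enumerate}
\item[(i)] the endpoints of $e^+$ and $e^-$ other than $v$;
\item[(ii)] the leftmost vertex in $\Gamma$;
\item[(iii)] the leftmost vertex $u$ with $u_1>h^+_1$ and $u_2>0$ whose
upward ray first hits $e^+$;
\item[(iv)] the leftmost vertex $u$ with $u_1>h^-_1$ and $u_1-u_2>0$ whose
downward ray first hits $e^-$.
\end{enumerate}
Each of (ii)--(iv) is a dominance query in one of $O(1)$ fixed coordinate
systems. In (iii) and (iv), a vertex is labeled by the edge that its ray
hits. So Lemmas~\ref{lem:dom} and~\ref{lem:ray} give all candidates for
all sectors in $O(1)$ rounds.

We claim that $w$, if it exists, is a candidate. Suppose that it is not of
type~(i). Then it lies in $C$ and is seen from $v$. Call $e^+$
\emph{active} if it runs along the upper ray, or if it bounds $U_C$ and
$h_1^+<t$. Define this for $e^-$ in the same way. If neither is active,
then $C=\Gamma$ and $U_C=\Delta$, so $w$ is of type~(ii).

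Suppose that $e^+$ is active. It cannot run from $h^+$ to the lower ray
across $\Delta$, because it would then hide $w$ from $v$. So it reaches
the line $x_1=t$ above $w$, and it forms the upper boundary of $U_C$ for
$h_1^+\le x_1\le t$. The vertical segment from $w$ to $e^+$ lies in
$\cl{U_C}$, so no edge crosses it. Thus $w$ satisfies the conditions
in~(iii). Suppose that a vertex $u$ with $u_1<t$ satisfies them too. The
vertical line through $u$ meets $\cl{U_C}$ in a segment. Its top is on
$e^+$, and its bottom is on an edge or on the line $x_2=0$. The conditions
in~(iii) force $u$ to lie on this segment. But $\cl{U_C}$ contains no
vertex with abscissa in $(0,t)$. So $w$ is of type~(iii). If $e^-$ is
active, the same argument after the map $(x_1,x_2)\mapsto(x_1,x_1-x_2)$
shows that $w$ is of type~(iv).

Finally, discard every candidate $u$ such that $u\notin\cl C$ or the
segment $vu$ properly crosses $e^+$ or $e^-$. The vertex $w$ is not
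discarded. A candidate in $\cl C$ with $u_1<t$ lies in
$\Delta\setminus\cl{U_C}$, hence behind a bounding chord, and is
discarded. So $t$ is the least abscissa of a remaining candidate, or
$\infty$ if none remains.
\qed
\end{proof}

\subsection{The Algorithm}

The key of a sector $C$ with apex $v$ records $v$, $e^+$, $e^-$, and
$U_C$. Its container is $\Omega_C=U_C\cap B$, and its cell in the cell
system is $P_C\cap B$. Its anchor is a short point of $U_C$ at distance
less than $1/2$ from $v$. This point lies in $P_C$, because it sees $v$
and all coordinates of vertices are integers. For another sector $C'$ with
apex $v'$, let $F_{CC'}$ be the closure of the open set
\[
\{x\in\Omega_C\cap\Omega_{C'}:|x-v'|<|x-v|\}.
\]
The points of this open set see $v'$, so they are not in $P_C$. As $P_C$
is open, it misses $F_{CC'}$. If two containers intersect, their apices
differ, and so $F_{CC'}\cup F_{C'C}$ covers the intersection. By
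Lemmas~\ref{lem:convex} and~\ref{lem:container}, we have a cell system.

\par\medskip\noindent
{\bf procedure} $BoundedVoronoi(G)$
\par\noindent
{\em Input}: A planar straight-line graph $G$, spread evenly over the
nodes.
\par\noindent
{\em Output}: The sides of every cell $P_C$ in cyclic order, and all pairs
of cells that share a boundary segment.
\begin{enumerate}
\item Sort the edges and the compass directions around each vertex to form
the sectors. Compute their keys by Lemma~\ref{lem:container}.
\item Apply Theorem~\ref{thm:cover} to this cell system.
\item For each pair $(X,T)$, locally assign the points of $T$ to sectors.
A point goes to the sector with the nearest apex among the sectors of $X$
whose containers contain it.
\item For each $(X,T)$, report once every pair of sectors whose parts have
a common boundary segment within $T$. Include the line of the segment and
the side on which each part lies.
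\item Remove duplicate reports. Sort the distinct lines reported for each
sector by their outer normals, and intersect consecutive lines to obtain
its sides.
\end{enumerate}

Let $x\in T$ lie on no special line. It belongs to exactly one cell $P_C$.
Then $C\in X$ and $x\in\Omega_C$. Any other container that contains $x$
has a different apex, which $x$ sees and which is therefore farther away.
So Step~3 reproduces the true cells within $T$, up to their boundaries.
The pairs reported for $(X,T)$ form a planar graph on $X$. Hence there are
at most $3|X|$ of them, and $O(N)$ reports in total.

A cell lies in a cone of angle at most $45^\circ$, so each of its sides
has an endpoint and thus meets $B$ in a segment. All but finitely many
points of this segment lie in some $T$ and have a single cell on the other
side. So every side is reported, and so is every pair of cells with a
common boundary segment. Since the cells are convex, Step~5 recovers them.
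In an unbounded cell, the two infinite sides are the consecutive ones
whose normals differ by at least $180^\circ$.

A side of $P_C$ that lies on an edge of $G$ lies on the boundary of the
free set $U_C$, and hence on $e^+$ or $e^-$. So such sides are recognized
from the key. To obtain the whole Voronoi region of $v$, list its cells in
angular order, drop the sides on the compass rays from $v$, and join the
sides that these rays have cut. All steps take $O(1)$ rounds. With
Fact~\ref{fact:route}, this gives the following theorem.

\begin{theorem}\label{thm:vor}
Let $G$ be a planar straight-line graph on $N$ vertices in general
position with $O(\log N)$-bit integer coordinates. For every fixed
$0<\delta<1$, the bounded Voronoi diagram of $G$ can be computed
deterministically in $O(1)$ MPC rounds with $O(N^\delta)$ words per node
and $O(N)$ words in total. If $N=n^2$ and each node of the congested
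$n$-clique holds $O(n)$ vertices and edges, then it can be computed
deterministically in $O(1)$ rounds on the clique.
\end{theorem}

\section{Constrained Delaunay Triangulation in $O(1)$ Rounds on Congested
Clique}\label{sec:cdt}

Call two vertices \emph{Voronoi neighbors} if a cell of one and a cell of
the other share a boundary segment that does not lie on an edge of $G$.
These pairs need not give all edges of the triangulation, because the
center of an empty disk may be hidden behind a prescribed edge.
Seidel~\cite{S} restores the duality by continuing the diagram on an extra
sheet behind each side of each edge. We follow this idea, and obtain the
missing edges from ordinary Voronoi diagrams of total size $O(N)$. We
first give a standard criterion in the form that we need.

\begin{lemma}\label{lem:criterion}
A pair of vertices $uv\notin E$ is an edge of the constrained Delaunay
triangulation if and only if some open disk has a room whose closure
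contains $u$ and $v$. Every such room contains the open segment $uv$.
\end{lemma}
\begin{proof}
Let $U$ be such a room of a disk $D$. Then $u$ and $v$ lie on the boundary
of $D$. If the open segment $uv$ met the boundary of $U$, it would lie
along a bounding chord, and this chord would be $uv$. So the open segment
lies in $U$.

If $uv$ belongs to the triangulation, take the circumdisk of an incident
triangle. Lemma~\ref{lem:room}(a), applied to an interior point of the
triangle, gives the required room.

Conversely, suppose that $U$ and $D$ exist but $uv$ is not in the
triangulation. Then $uv$ crosses an edge $ab$ of the triangulation at a
point $p$. We have $ab\notin E$, since the open segment $uv$ is free. So
$a$ and $b$ lie in the closure of a room of some disk $D'$. The point $p$
lies in both rooms and sees all four vertices. Hence $a,b\notin D$ and
$u,v\notin D'$. The power of a point with respect to $D$ minus its power
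with respect to $D'$ is an affine function. It is nonnegative at $a$ and
$b$, and nonpositive at $u$ and $v$. It therefore vanishes at $p$, and
hence at all four vertices. So they are cocircular, a contradiction.
\qed
\end{proof}

Consider each edge of $G$ in both directions. ``Left'' and ``right'' of a
directed edge $e$ refer to the open half-planes of its line. Let $V_e$
consist of the endpoints of $e$ and the apices of the cells that lie left
of $e$ and have a side on $e$. All members of $V_e$ other than the
endpoints lie left of $e$. The cells have $O(N)$ sides, so
$\sum_e|V_e|=O(N)$.

An \emph{$e$-disk} is an open disk that has $e$ as a chord and whose
center lies right of $e$. Its \emph{cap} is its part left of $e$. If a
disk has its center right of $e$, then a point of the closed disk that
lies left of $e$ has its orthogonal projection onto the line of $e$ in the
open disk.

\begin{lemma}\label{lem:side}
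\begin{enumerate}
\item[(a)] If a room $U$ of an $e$-disk $D$ lies in the cap and is bounded
by $e$, then every vertex in $\cl U$ belongs to $V_e$.
\item[(b)] Let $u\in V_e$ not be an endpoint of $e$. Its orthogonal
projection $u'$ onto the line of $e$ is interior to $e$, and $u$ sees
$u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $u\in\cl U$ be a vertex that is not an endpoint of $e$. It lies on
the boundary of $D$, and the radius to $u$ crosses $e$ at a point
$z\in D$. The closed disk centered at $z$ with $u$ on its boundary is
contained in $D\cup\{u\}$. So all points near $z$ are strictly closer to
$u$ than to any other vertex outside $D$. The points of $U$ see $u$ and
see no vertex in $D$. Hence $\NV(y)=\{u\}$ for all $y$ in a small
half-disk at $z$ left of $e$. So a cell of $u$ lies left of $e$ and has a
side on $e$.

(b) Let $z$ be interior to a side on $e$ of a cell of $u$. Since
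$|z-u'|<|z-u|$, we can choose $y$ in this cell so close to $z$ that
$z,u'\in D_y$. The point $y$ sees $z$, so $e$ bounds $U_y$ by
Lemma~\ref{lem:room}. Hence $u'\in e\cap D_y\subseteq\cl{U_y}$, and $u'$
is interior to $e$. The open segment $uu'$ lies in $\cl{U_y}\cap D_y$. It
does not lie along a bounding chord, since that chord would meet $e$ at
$u'$. So it lies in $U_y$ and is free.
\qed
\end{proof}

\begin{lemma}\label{lem:edges}
A pair of vertices $uv\notin E$ is an edge of the constrained Delaunay
triangulation if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $u$ and $v$ are Voronoi neighbors;
\item[(ii)] for some directed edge $e$ with $u,v\in V_e$, the ordinary
Voronoi diagram of $V_e$ has an edge between the regions of $u$ and $v$
that contains a point right of $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (i) holds, and let $z\notin G$ lie on the common segment.
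By~\eqref{eq:local}, $u,v\in\NV(z)$. So Lemma~\ref{lem:criterion} applies
to $U_z$.

Suppose that (ii) holds. There is an open disk $D$, centered right of $e$,
that has $u$ and $v$ on its boundary and contains no point of $V_e$. At
least one of $u,v$ is not an endpoint of $e$. Its projection lies in $D$,
and on $e$ by Lemma~\ref{lem:side}(b). The endpoints of $e$ are not in
$D$, so $D$ is an $e$-disk. Fix $q\in e\cap D$. It is a viewpoint of the
cap.

Assume that $q$ sees a vertex in the cap. Move the center of the disk
farther from $e$, keeping its intersection with the line of $e$ fixed. The
cap shrinks. Stop as soon as it contains no vertex that $q$ sees. We
obtain an $e$-disk $D'$ whose boundary contains a vertex $w$ that lies in
the cap of $D$ and is seen from $q$. Lemma~\ref{lem:room}(a) gives a room
of the cap of $D'$ with $q$ and $w$ in its closure. As $e$ is a chord,
this is also a room of $D'$, and $e$ bounds it. Lemma~\ref{lem:side}(a)
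yields $w\in V_e\cap D$, a contradiction.

So $q$ sees no vertex in the cap of $D$. In the same way, we obtain a room
$U$ of $D$ that lies in the cap and is bounded by $e$. If $u$ is an
endpoint of $e$, then it is an end of $e\cap D$ and lies in $\cl U$.
Otherwise, the free open segment $uu'$ lies in the cap and meets $U$ near
$u'$, so again $u\in\cl U$. The same holds for $v$, and
Lemma~\ref{lem:criterion} applies.

Conversely, let $uv$ be an edge of the triangulation, and let $p$ be its
midpoint. Consider the open disks with $u$ and $v$ on the boundary that
contain no vertex seen from $p$. Each vertex other than $u,v$ that $p$
sees confines their centers to a closed half-line of the bisector of $u$
and $v$. The intersection of these half-lines is nonempty by
Lemma~\ref{lem:criterion}. It is not a single point, since no four
vertices are cocircular. Choose a center $c$ in its relative interior that
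lies on no special line other than the bisector. Let $D$ be the
corresponding disk, and let $U$ be the room of $D$ that contains $p$. The
only vertices in $\cl U$ are $u$ and $v$.

If $[p,c]$ is free, then $c\in U$ and $\NV(c)=\{u,v\}$. Then (i) follows
from~\eqref{eq:local}. Otherwise, the first point of $G$ on $[p,c]$ lies
on a chord $e$ that bounds $U$. The line of $e$ does not contain $p$, so
it is not the bisector and does not contain $c$. Direct $e$ so that $p$ is
on its left. Then $D$ is an $e$-disk, and $u,v\in V_e$ by
Lemma~\ref{lem:side}(a). A vertex $w\in V_e\cap D$ would lie in the cap.
By Lemma~\ref{lem:side}(b), a free open segment in the cap would join it
to $w'\in e\cap D$. This would put $w$ in $\cl U$, which is impossible for
a room. So $D$ contains no point of $V_e$. Since $c$ lies on no other
bisector, (ii) holds.
\qed
\end{proof}

\par\medskip\noindent
{\bf procedure} $ConstrainedDelaunay(G)$
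\par\noindent
{\em Input}: A planar straight-line graph $G=(V,E)$, spread evenly over
the nodes.
\par\noindent
{\em Output}: The edges and triangles of the constrained Delaunay
triangulation of $G$, spread evenly over the nodes.
\begin{enumerate}
\item Call $BoundedVoronoi(G)$. List all pairs of Voronoi neighbors, and
form the sets $V_e$ by sorting.
\item In parallel, compute the ordinary Voronoi diagram of every $V_e$. Do
this locally if $|V_e|\le s$, and by $BoundedVoronoi((V_e,\emptyset))$
otherwise. List the pairs that satisfy condition~(ii) of
Lemma~\ref{lem:edges}.
\item Add the edges of $E$ to the listed pairs and remove duplicates.
\item Sort the resulting edges around each vertex. Two consecutive edges
that form an angle smaller than $180^\circ$ determine a triangle.
\end{enumerate}

The procedure is correct by Fact~\ref{fact:cdt} and Lemma~\ref{lem:edges}.
Step~1 takes $O(1)$ rounds by Theorem~\ref{thm:vor}. In Step~2, a set of
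size $m>s$ gets $O(m/s)$ nodes. Since $m^\delta\le s$ and
$\log N=O(\log m)$, these nodes can simulate the algorithm of
Theorem~\ref{thm:vor} for $m$ vertices in $O(1)$ rounds. The sets have
total size $O(N)$, so all of them are handled at once. The remaining steps
are sorting steps on $O(N)$ items. With Fact~\ref{fact:route}, we arrive
at our main result.

\begin{theorem}\label{thm:cdt}
Let $G$ be a planar straight-line graph on $N$ vertices in general
position with $O(\log N)$-bit integer coordinates.
\begin{enumerate}
\item[(a)] If $N=n^2$ and each node of the congested $n$-clique holds
$O(n)$ vertices and edges, then the constrained Delaunay triangulation of
$G$ can be computed deterministically in $O(1)$ rounds on the clique.
\item[(b)] For every fixed $0<\delta<1$, it can be computed
deterministically in $O(1)$ MPC rounds with $O(N^\delta)$ words per node
and $O(N)$ words in total.
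\end{enumerate}
In both cases, the local computations take polynomial time.
\end{theorem}

\begin{corollary}
Under the same assumptions on the vertices, and within the same bounds in
both models, one can compute
\begin{enumerate}
\item[(a)] the convex hull, the Delaunay triangulation, and the Voronoi
diagram of a point set;
\item[(b)] the constrained Delaunay triangulation of a polygon, with or
without holes, given by its edges directed so that the interior is on the
left.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $E=\emptyset$ in Theorems~\ref{thm:vor} and~\ref{thm:cdt}.
The hull vertices are those with an angular gap larger than $180^\circ$ in
Step~4; sort them around an interior point. For (b), let $E$ be the
boundary of the polygon. Keep the new edges that leave their endpoints
within the interior angles of the polygon.
\qed
\end{proof}

\section{Concluding Remarks}

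For vertices in general position with coordinates of logarithmic length,
we have shown that constrained Delaunay triangulations and bounded Voronoi
diagrams need only a constant number of deterministic rounds and linear
total memory. We have not optimized the constants. The local running times
are polynomials of high degree, because the nodes enumerate all short
ranges. It would be interesting to achieve near-linear total work, and to
obtain $O(1/\delta)$ rounds, as for sorting, with a memory constant that
does not depend on $\delta$. Theorem~\ref{thm:cover} is restricted to
convex cells with polygonal containers. An extension to curved cells might
give the same bounds for the Voronoi diagram of line segments.

\end{document}
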